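# Existence of an Asymptotically Best Invariant Classifier for Two-level Multivariate Observations: A Sharp Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two normal populations of two-level observations, with $m$ features at each of $u$ sites, a common unknown block compound symmetric (BCS) covariance matrix, and bounded Mahalanobis distance. At each parameter value, take as benchmark the least misclassification probability of a classifier that uses $n$ subjects per population and is invariant under the natural group of the BCS model. We prove that a single classifier using $(1+o(1))n$ subjects per population can match this benchmark uniformly, up to $o(1)$, if and only if
$$\kappa_n=\min\Big(m,\frac nm\Big)\,\min\Big(\frac un,\frac1{\log u}\Big)\longrightarrow0 .$$
No relation between $m$, $u$ and $n$ is assumed. When $\kappa_n\to\infty$, any sample size of larger order than $n\kappa_n$ suffices to match the benchmark, and none of smaller order does. The condition $\kappa_n\to0$ holds when $m$ and $u$ are proportional to $n$, where the plug-in linear classifier, when defined, is asymptotically no better than a coin toss. Our classifier is not claimed to be computationally practical.

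**Keywords** Block compound symmetry; Invariant classifier; Compound decision; Probability of misclassification; Metric entropy.

**Mathematics Subject Classification** 62H30; 62C25.

## 1 Introduction

Much of the theory of discriminant analysis concerns the expected probability of misclassification (EPMC) of a rule fixed in advance. Okamoto (1963) expanded the EPMC of the linear classifier in fixed dimension. Fujikoshi and Seo (1998) and Kubokawa et al. (2013) treated dimensions proportional to the sample size. For two-level data, the BCS structure of Rao (1953) and Leiva (2007) keeps the number of covariance parameters free of the number $u$ of sites. Roy and Pavlenko (2016) studied the plug-in linear classifier under this structure, with $m$ and $u$ proportional to the sample size and the Mahalanobis distance bounded.

In that framework the EPMC of the plug-in classifier tends to $1/2$ (Proposition 1), because the $mu$ coordinates of the mean difference still have to be estimated. Other rules can do much better. One may project on leading singular vectors, select sites, or pool similar sites, and each device suits a different mean difference. This raises the question of whether two-level data admit one classifier that is best for every mean difference.

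The BCS model supplies the class for comparison. It is unchanged by translations, by relabelling the sites, and by nonsingular linear recoding of the averages over sites and of the deviations from them. Call a classifier *invariant* if these operations do not change its decision. The plug-in rule is invariant, and each of the devices above has an invariant version. The best invariant classifier at a given parameter value is a strong competitor, since its designer may use the whole Gram matrix of the $u$ standardized site effects, up to their labels.

We determine exactly when this competitor can be matched, for normal populations, equal sample sizes and bounded Mahalanobis distance. A single classifier matches it with $(1+o(1))n$ subjects per population if and only if $\kappa_n\to0$ (Theorem 2). In particular, such a classifier exists whenever $m\asymp n$, whatever the number of sites. Existence is not monotone in the number of features. For $u\asymp n$ it holds if $m\ll\log n$ or $m\gg n/\log n$, and fails in between.

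Competition with the best invariant rule goes back to Robbins (1951) and Hannan and Robbins (1955). Greenshtein and Ritov (2009), Weinstein (2021) and Liang and Han (2025) study the permutation-invariant benchmark. Weinstein raises the question of its attainability outside classical compound problems. Greenshtein and Park (2009) apply empirical Bayes methods to classification with independent features, and Wu et al. (2025) develop such methods for other symmetries. The closest guarantees we know treat permutations of vectors of low dimension (Saha and Guntuboyina, 2020), signals of fixed rank (Gavish and Donoho, 2017; Zhong et al., 2022), or rotations on both sides with a limiting spectrum (Pourkamali and Macris, 2024). These are estimation results. Here the rank, the site effects and the growth of both dimensions are unrestricted, the covariance is unknown, and the condition obtained is necessary as well as sufficient.

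The paper is organized as follows. Section 2 defines the model and the benchmark. Section 3 constructs the classifier and proves an oracle inequality, and Section 4 gives lower bounds. Both are expressed through an entropy, which Section 5 evaluates for the BCS model. Section 6 proves the threshold and returns to the framework of Roy and Pavlenko. Section 7 concludes.

## 2 Preliminaries

### 2.1 The BCS covariance structure and its group

An observation is an $m\times u$ matrix $X$, with $m\ge1$ and $u\ge2$, identified with the vector of its stacked columns. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. In population $\Pi_p$, $p=1,2$, we have $X\sim N(\nu^{(p)},\Gamma)$ with
$$\Gamma=I_u\otimes(\Sigma_0-\Sigma_1)+J_u\otimes\Sigma_1=P_0\otimes\Delta_2+P_1\otimes\Delta_1. \tag{2.1}$$
Here $J_u$ is the matrix of ones, $P_0=J_u/u$ and $P_1=I_u-P_0$. The matrices $\Delta_1=\Sigma_0-\Sigma_1$ and $\Delta_2=\Sigma_0+(u-1)\Sigma_1$ are arbitrary positive definite matrices. The model is preserved by the maps
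$$X\mapsto(AXP_0+BXP_1)\,\Omega+X_0, \tag{2.2}$$
where $A,B$ are nonsingular, $\Omega$ is a permutation matrix and $X_0$ is arbitrary.

Most of our arguments need less structure. A *transitive model* is specified by a closed group $\mathcal A$ of nonsingular $d\times d$ matrices. The means are arbitrary, and $\Gamma=\Psi\Psi'$ for some $\Psi\in\mathcal A$. For the parameter $\omega=(\nu^{(1)},\nu^{(2)},\Gamma)$ put
$$\theta=\tfrac12\Psi^{-1}(\nu^{(1)}-\nu^{(2)}),\qquad G=\mathcal A\cap O(d).$$
Then $\theta$ is determined up to the compact group $G$, and the Mahalanobis distance is $2|\theta|$. The BCS model is transitive, with $\mathcal A$ the group of linear maps in (2.2). Its group $G$ consists of those with $A$ and $B$ orthogonal.

### 2.2 Invariant classifiers and efficiency

A classifier *with $N$ subjects* is a Borel function of a training sample of size $N$ from each population and of a new observation $x$. Its EPMC $\mathcal E(\mathcal C,\omega)$ is the average of its two unconditional error probabilities. We write $\mathcal E(\mathcal C,\theta)$ when $\omega=(\theta,-\theta,I)$.

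A classifier is *invariant* if its decision does not change when the same translation, or the same element of $\mathcal A$, is applied to all observations, including $x$. In that case $\mathcal E(\mathcal C,\omega)=\mathcal E(\mathcal C,g\theta)$ for all $g\in G$. The benchmark is
$$\mathcal E_n^*(\omega)=\inf\{\mathcal E(\mathcal C,\omega):\ \mathcal C\text{ invariant, with }n\text{ subjects}\}.$$
It is nonincreasing in $n$. From now on the dimensions and the group may depend on $n$.

**Definition 1** *Classifiers $\mathcal C_n$ with $N_n$ subjects are* competitive *if, for every $D<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{\omega:\,|\theta|\le D}\{\mathcal E(\mathcal C_n,\omega)-\mathcal E_n^*(\omega)\}\le0 .$$
*They are* efficient *if, in addition, $N_n/n\to1$.*

Efficiency is thus measured by a ratio of sample sizes, in the manner of Pitman. The $\mathcal C_n$ themselves need not be invariant.

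### 2.3 Width and entropy of orbits

Throughout, $Z$ is standard normal and $dg$ is the Haar probability measure on $G$. The Gaussian width of a compact set $S$ is $w(S)=\mathrm E\max_{v\in S}\langle v,Z\rangle$. The width $w(v)=w(Gv)$ of an orbit is a seminorm in $v$. Put
$$\mathcal B_n=\{v:\ |v|\le1,\ w(v)\le\sqrt n\},\qquad \rho(v,v')=\min_{g\in G}|gv-v'| .$$
A set is *$\varepsilon$-separated* if its pairwise $\rho$-distances exceed $\varepsilon$. Let $H_n(\varepsilon)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal B_n$.

We write KL for relative entropy. We use the inequalities of Pinsker and Fano, and the Donsker–Varadhan inequality $\int f\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log\int e^f d\mu_0$. We also use the following facts; see Vershynin (2018) for the first two.

**F1** A union of $k$ subsets of the unit ball, each of width at most $w$, has width at most $w+\sqrt{2\log k}$.

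**F2** (Sudakov) A set of width $w$ can be covered by $\exp(Cw^2/\varepsilon^2)$ sets of diameter at most $\varepsilon$.

**F3** (Carlen et al., 2006) For nonnegative functions $f_1,\dots,f_u$ on $\{1,\dots,u\}$, with $\sigma$ ranging over permutations,
$$\frac1{u!}\sum_{\sigma}\prod_if_i(\sigma(i))\le\prod_i\Big(\frac1u\sum_jf_i(j)^2\Big)^{1/2}.$$

## 3 Construction of the classifier

In this section the transitive model is arbitrary.

### 3.1 Approximation by orbits of small width

Let $F_{\theta,T}$ be the law of $Tg\theta+\sqrt TZ$, where $g$ is Haar distributed. We show that $F_{\theta,T}$ changes little when $\theta$ is replaced by a suitable vector of small width. Lemma 1 is a finite-dimensional relative of estimates of Marcus and Pisier (1981). The decomposition in Lemma 2 is in the spirit of the regularity arguments surveyed by Gowers (2010).

**Lemma 1** *Let $\mu$ be a probability measure on $G$, with $K=\mathrm{KL}(\mu\|dg)$ and $\bar g=\int g\,d\mu$. Then $w(\bar g'v)\le|v|\sqrt{2K}$ for every $v$.*

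*Proof:* For $h\in G$ and $\lambda>0$, the Donsker–Varadhan inequality and the invariance of Haar measure give
$$\lambda\langle h\bar g'v,Z\rangle=\int\lambda\langle hg^{-1}v,Z\rangle\,d\mu\le K+\log\int e^{\lambda\langle gv,Z\rangle}dg .$$
The right side does not depend on $h$, and by Jensen's inequality its expectation is at most $K+\lambda^2|v|^2/2$. Maximize over $h$, take expectations and optimize $\lambda$. ∎

**Lemma 2** *For $M\ge1$ there is a set $\mathcal N$ of at most $\exp H_n(M^{-2})$ vectors with the following property. If $1\le D\le M$ and $|\theta|\le D$, then some $\gamma\in\mathcal N$ satisfies*
$$\mathrm{KL}(F_{\theta,T}\|F_{\gamma,T})\le22D^4n/M\qquad\text{for all }0<T\le4n .$$

*Proof:* Let $\mathcal N$ be $M$ times a largest $M^{-2}$-separated subset of $\mathcal B_n$. Let $a$ be the Euclidean projection of $\theta$ on the symmetric convex set $\{w\le M\sqrt n\}$, and put $b=\theta-a$. Then $|a|\le D$, so $a\in M\mathcal B_n$, and some $\gamma\in\mathcal N$ has $\rho(a,\gamma)\le1/M$.

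Every $v$ in the convex set satisfies $\langle b,v\rangle\le\langle b,a\rangle\le|\theta|^2/4$. By homogeneity,
$$|\langle b,v\rangle|\le\frac{D^2\,w(v)}{4M\sqrt n}\qquad\text{for all }v. \tag{3.3}$$

Put $Y=T\theta+\sqrt TZ$ and
$$\psi(\xi)=\mathrm E\log\int\exp\{\langle g\xi,Y\rangle-T|\xi|^2/2\}\,dg .$$
The integral is the density of $F_{\xi,T}$ with respect to $N(0,TI)$, and it is $G$-invariant in both $\xi$ and $Y$. Hence $\mathrm{KL}(F_{\theta,T}\|F_{\xi,T})=\psi(\theta)-\psi(\xi)$.

Let $\mu$ be the random probability measure proportional to $e^{\langle g\xi,Y\rangle}dg$, with $K$ and $\bar g$ as in Lemma 1. Gaussian integration by parts gives
$$\mathrm E\langle\bar gv,Y\rangle=T\,\mathrm E\langle\bar gv,\theta-\bar g\xi\rangle+T\langle v,\xi\rangle,
\qquad\text{so}\qquad
\nabla\psi(\xi)=T\,\mathrm E\,\bar g'(\theta-\bar g\xi). \tag{3.4}$$
Suppose $|\xi|\le D$. We have $K=\langle\bar g\xi,Y\rangle-\log\int e^{\langle g\xi,Y\rangle}dg$. The first term has expectation at most $2TD^2$ by (3.4). The logarithm has expectation at least $-TD^2$ by Jensen's inequality. Thus $\mathrm EK\le3TD^2$. Now (3.3), (3.4) and Lemma 1 yield
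$$|\langle b,\nabla\psi(\xi)\rangle|\le T\cdot\frac{D^2}{4M\sqrt n}\cdot2D\sqrt{6TD^2}\le\frac{10D^4n}M .$$
Integrating from $a$ to $\theta$ gives $\psi(\theta)-\psi(a)\le10D^4n/M$. Finally, $|\nabla\psi|\le3TD$ on the ball of radius $2D$, so $\psi(a)-\psi(\gamma)\le12Dn/M$. ∎

### 3.2 An oracle inequality

For a vector $\gamma$ and an integer $t$, let $\mathcal C_{\gamma,t}$ be the best invariant classifier with $t$ subjects at the parameter $(\gamma,-\gamma,I)$. It is the likelihood ratio rule on the $\sigma$-field of invariant Borel events.

Fix $M\ge1$ and integers $1\le k\le n$ and $\ell\ge1$. The candidates are the rules $\mathcal C_{\gamma,t}$ with $\gamma\in\mathcal N$ and $n\le t<n+k$, trained on the first $t$ subjects of each sample. Our classifier $\widehat{\mathcal C}$ is the candidate that makes the fewest errors on $\ell$ further subjects from each population, with ties broken in a fixed order. It is invariant and uses at most $n+k+\ell$ subjects.

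The proof below applies the chain rule argument of Barron (1987) to invariant events. This restriction is what disposes of the unknown covariance matrix.

**Theorem 1** *In any transitive model, if $1\le D\le M$ and $|\theta|\le D$, then*
$$\mathcal E(\widehat{\mathcal C},\omega)\le\mathcal E_n^*(\omega)+7D^2\sqrt{\frac n{Mk}}+\sqrt{\frac{H_n(M^{-2})+\log k}{\ell}} .$$

*Proof:* By invariance we may take $\omega=(\theta,-\theta,I)$. Choose $\gamma$ as in Lemma 2. Let $K_t$ be the relative entropy between the laws under $\theta$ and under $\gamma$ of training samples of size $t$, restricted to invariant events. It is nondecreasing in $t$.

On invariant events these laws agree with their Haar mixtures over $g\theta$ and $g\gamma$. For the mixtures, the difference of the two sample totals is sufficient. Therefore $K_t\le\mathrm{KL}(F_{\theta,2t}\|F_{\gamma,2t})$, and some $t\in[n,n+k)$ satisfies
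$$K_{t+1}-K_t\le 22D^4n/(Mk).$$

Let $\mathbb P^p$ and $\mathbb Q^p$ be the laws under $\theta$ and $\gamma$ of the training samples of size $t$ together with a new observation from $\Pi_p$, again restricted to invariant events. These data form part of training samples of size $t+1$, so $\mathrm{KL}(\mathbb P^p\|\mathbb Q^p)\le K_{t+1}$. Let $f>0$ be the likelihood ratio of $\theta$ to $\gamma$ on the invariant events of the training samples alone. Then $f\mathbb Q^p$ is a probability measure, and
$$\mathrm{KL}(\mathbb P^p\|f\mathbb Q^p)=\mathrm{KL}(\mathbb P^p\|\mathbb Q^p)-K_t\le K_{t+1}-K_t .$$
The factor $f$ cancels from the likelihood ratio, so $\mathcal C_{\gamma,t}$ is also optimal for $f\mathbb Q^1$ against $f\mathbb Q^2$. Two applications of Pinsker's inequality give
$$\mathcal E(\mathcal C_{\gamma,t},\theta)\le\mathcal E_t^*(\theta)+\sqrt{2(K_{t+1}-K_t)}\le\mathcal E_n^*(\theta)+7D^2\sqrt{n/(Mk)} .$$

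Given the training data, the validation error of each candidate is an average of $2\ell$ independent indicators. There are at most $k\exp H_n(M^{-2})$ candidates. Hoeffding's maximal inequality therefore bounds the expected cost of selection by the last term in the theorem. ∎

**Corollary 1** *(a) If $H_n(\varepsilon)=o(n)$ for every $\varepsilon>0$, then efficient invariant classifiers exist.*

*(b) If $N_n/n\to\infty$ and $H_n(\varepsilon)=o(N_n)$ for every $\varepsilon>0$, then competitive invariant classifiers with $N_n$ subjects exist.*

*Proof:* Let $M=M_n\to\infty$ so slowly that $H=H_n(M^{-2})$ is $o(n)$ in case (a) and $o(N_n)$ in case (b). For (a), take $k=\lceil n/\sqrt M\rceil$ and $\ell=\lceil\sqrt{n(H+\log 2n)}\,\rceil$. For (b), take $k=n$ and $\ell=N_n-2n$. These choices do not depend on $D$. ∎

## 4 Lower bounds for the EPMC

Suppose it is known that the covariance is $I$ and that the means are $\pm g\theta$, with $g$ Haar distributed. Let $e_n(\theta)$ be the Bayes error with $n$ subjects. Write $\hat\theta$ for half the difference of the sample means. The Bayes rule chooses $\Pi_1$ when
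$$\int e^{\langle g\theta,\,2n\hat\theta+x\rangle}dg>\int e^{\langle g\theta,\,2n\hat\theta-x\rangle}dg . \tag{4.5}$$
We first show that large entropy prevents any rule from matching $e_n$. We then compare $e_n$ with $\mathcal E_n^*$.

### 4.1 The Bayes error and the posterior mean

Let $\Theta$ be random with $|\Theta|\le1$, and let $J$ be side information, possibly constant. Put $Y_t=t\Theta+W_t$, where $W$ is a Brownian motion independent of $(\Theta,J)$. Let $\mathcal F_t$ be generated by $J$ and $(Y_v)_{v\le t}$, and put
$$a_t=\mathrm E[\Theta\mid\mathcal F_t],\qquad q(t)=\mathrm E|a_t|^2 .$$
The function $q$ is nondecreasing with values in $[0,1]$. This is the setting of stochastic localization (El Alaoui and Montanari, 2022).

**Lemma 3** *Let $t,h>0$ and $\eta=q(t+h)-q(t)$.*

*(a) Suppose $t\le2N\lambda^2\le t+h-\lambda^2$. For the populations $N(\pm\lambda\Theta,I)$, the Bayes error given $J$ and $N$ subjects differs from $\mathrm E\,\Phi(-\lambda|a_t|)$ by at most $\lambda\sqrt\eta/2$.*

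*(b) $\mathrm E\langle a_t,\Theta-a_t\rangle^2\le1/h+\eta$.*

*Proof:* (a) Put $s=2N\lambda^2$. The difference of the sample totals, multiplied by $\lambda$, is sufficient and may be identified with $Y_s$. A new observation may be represented as $\pm(Y_{s+\lambda^2}-Y_s)/\lambda$.

The process $Y_v-\int_0^va_r\,dr$ is an $(\mathcal F_v)$-Brownian motion. By Girsanov's theorem and data processing, the conditional law of the new observation given $\mathcal F_s$ has expected relative entropy from $N(\pm\lambda a_t,I)$ at most
$$\tfrac12\int_s^{s+\lambda^2}\mathrm E|a_v-a_t|^2dv\le\lambda^2\eta/2 .$$
The Bayes error between these two normal laws is $\Phi(-\lambda|a_t|)$. Pinsker's inequality completes the proof.

(b) The statistic $\langle a_t,Y_{t+h}-Y_t\rangle/h$ estimates $\langle a_t,\Theta\rangle$ with mean squared error at most $1/h$. So does the conditional mean $\langle a_t,a_{t+h}\rangle$. The remaining term $\langle a_t,a_{t+h}-a_t\rangle$ is orthogonal to the estimation error and has second moment at most $\eta$. ∎

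### 4.2 The cost of not knowing the orbit

**Lemma 4** *Fix $\varepsilon,c\in(0,1]$. For $n$ in an infinite set, let $S_n\subset\mathcal B_n$ be $\varepsilon$-separated and let $N=N_n\ge n$. Assume either*

*(i) $\log|S_n|\ge cn$ and $N/n\to1$, or*

*(ii) $\log|S_n|/N\to\infty$.*

*Then there are constants $D,c'>0$ such that, for all large $n$ in the set, every classifier $\mathcal C$ with $N$ subjects satisfies $\mathcal E(\mathcal C,\theta)\ge e_n(\theta)+c'$ at some $\theta\in\lambda GS_n$ with $0<\lambda\le D$.*

*Proof:* Let $J$ be uniform on $S_n$ and $\Theta=gJ$, with $g$ Haar distributed. Let $a_t$ and $b_t$ be the posterior means of $\Theta$ without and with knowledge of $J$. It suffices to find a bounded $\lambda$ for which the Bayes error without $J$ and with $N$ subjects exceeds $\mathrm E\,e_n(\lambda J)$ by a constant.

We use two observations. First, for $\lambda$ in a compact subset of $(0,\infty)$, the functions $\varphi(y)=\Phi(-\lambda\sqrt y)$ are equicontinuous on $[0,5]$ and satisfy $\varphi'\le-c_*$ for some $c_*>0$. Second, let $\Theta$ lie in a compact set $S$, and let $\tilde\theta$ be a point of $S$ nearest to $Y_t/t$. Writing $Z=W_t/\sqrt t$, we have
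$$|\tilde\theta-\Theta|^2\le\frac2{\sqrt t}\Big(\max_{v\in S}\langle v,Z\rangle-\langle\Theta,Z\rangle\Big). \tag{4.6}$$

*Case (i).* Discard points so that $|S_n|=\lceil e^{cn}\rceil$. By F1, $w(GS_n)\le3\sqrt n$. Put $\Lambda=(48/\varepsilon^2)^2$ and $T=\Lambda n$. By (4.6) and Markov's inequality, $J$ can be recovered from $Y_T$ with probability at least $1/2$. Fano's inequality gives $I(J;Y_T)\ge cn/2-\log2$.

Duncan's (1970) formula states that $I(\Theta;Y_T)=\frac12\int_0^T\mathrm E|\Theta-a_t|^2dt$. Subtracting its version conditional on $J$, we obtain
$$\int_0^T\mathrm E|b_t-a_t|^2dt=2I(J;Y_T)\ge cn-2 .$$
The integrand is at most one. Hence, for large $n$, the set of $t\in[cn/4,T]$ with $\mathrm E|b_t-a_t|^2\ge c/(4\Lambda)$ has measure at least $cn/3$.

Put $h=\Lambda(N-n+1)+\sqrt n$, so that $h\to\infty$ and $h=o(n)$. For both filtrations, $\int_0^T\{q(t+h)-q(t)\}dt\le h$. The set above therefore contains a point $t$ at which both increments are at most $6h/(cn)=o(1)$. Take $\lambda^2=t/(2n)\in[c/8,\Lambda/2]$.

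By Lemma 3(a), the two Bayes errors are $\mathrm E\varphi(|a_t|^2)+o(1)$ and $\mathrm E\varphi(|b_t|^2)+o(1)$. Apply Lemma 3(b) without side information, and then condition on $(Y_t,J)$. This shows that $\langle a_t,b_t-a_t\rangle\to0$ in $L^2$, so
$$|b_t|^2=|a_t|^2+|b_t-a_t|^2+o_P(1).$$
The two errors differ by at least $c_*c/(4\Lambda)-o(1)$.

*Case (ii).* At most one point of $S_n$ has norm at most $\varepsilon/2$; discard it. Take $\lambda=32/\varepsilon^2$. With $J$ known, apply (4.6) to $S=GJ$ at $t=2n\lambda^2$. Its right side has mean at most $\sqrt2/\lambda<\varepsilon^2/16$ and variance $O(1/n)$. Thus $|\tilde\theta-\Theta|^2\le\varepsilon^2/8$ with probability tending to one. On this event,
$$\langle\tilde\theta,\Theta\rangle/|\tilde\theta|\ge(|\Theta|^2-\varepsilon^2/8)^{1/2}.$$
Classifying by the sign of $\langle\tilde\theta,x\rangle$ gives
$$\mathrm E\,e_n(\lambda J)\le\mathrm E\varphi(|\Theta|^2-\varepsilon^2/8)+o(1).$$

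With $J$ unknown, take $h=\sqrt N$ and choose $t\in[2N\lambda^2,4N\lambda^2]$ with $q(t+h)-q(t)\to0$. Apply Lemma 3(a) with $\lceil t/(2\lambda^2)\rceil\ge N$ subjects. It shows that the Bayes error with $N$ subjects is at least $\mathrm E\varphi(|a_t|^2)-o(1)$.

Since $I(J;Y_t)\le t/2=o(\log|S_n|)$, Fano's inequality gives $|a_t-\Theta|>\varepsilon/2$ with probability tending to one. By Lemma 3(b),
$$|a_t|^2=|\Theta|^2-|\Theta-a_t|^2+o_P(1)\le|\Theta|^2-\varepsilon^2/4+o_P(1).$$
The two errors differ by at least $c_*\varepsilon^2/8-o(1)$. ∎

### 4.3 The effect of estimating $\Delta_1$

We return to the BCS model. Let $\Xi$ be the $u\times(u-1)$ matrix of Helmert contrasts, so that $\Xi\Xi'=P_1$. The usual pooled estimator $\widehat\Delta_1$ is formed from the within-sample residuals of $X\Xi$. It is independent of the sample means, and $f\widehat\Delta_1\sim\mathrm{Wishart}_m(\Delta_1,f)$ with $f=(2n-2)(u-1)$. Let $\bar X$ be the grand mean.

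**Lemma 5** *Suppose $m/n\to0$, $u\to\infty$ and $m=O(u)$. Then $\mathcal E_n^*(\theta)\le e_n(\theta)+o(1)$, uniformly over $|\theta|\le D$ with $\theta P_0=0$.*

*Proof:* Let $\widehat\Delta_1=LL'$ be the Cholesky decomposition, and put $\alpha=(1+1/(2n))^{-1/2}$. Apply the rule (4.5) with $\hat\theta$ replaced by $L^{-1}\hat\theta P_1$ and $x$ replaced by $\alpha L^{-1}(x-\bar X)P_1$. A map (2.2) multiplies these two matrices by a common orthogonal matrix on the left and by $\Omega$ on the right. The resulting classifier is therefore invariant.

At $\omega=(\theta,-\theta,I)$, consider the $m\times v$ matrix, $v=2(u-1)$,
$$V=\big[\sqrt{2n}\,\hat\theta\,\Xi,\ \ \alpha(x-\bar X)\Xi\big].$$
It has the form $\mu+Z$ with $|\mu|^2\le3nD^2$, and it is independent of $L$. Its law is within $D/n$ in total variation of the law of $[\sqrt{2n}\,\hat\theta\Xi,\ x\Xi]$. Since $\theta P_0=0$, rule (4.5) depends only on the latter matrix. It remains to show that $U=L^{-1}V$ and $V$ have asymptotically the same law.

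By Bartlett's decomposition the entries of $L$ are independent, with $L_{ij}\sim N(0,1/f)$ for $j<i$ and $fL_{ii}^2\sim\chi^2_{f-i+1}$. The rows of $U$ satisfy $L_{ii}U_i=V_i-\sum_{j<i}L_{ij}U_j$. Given $\tau=L_{ii}$ and the preceding rows $U_{<i}$,
$$U_i\sim N\big(\mu_i/\tau,\ \tau^{-2}(I+U_{<i}'U_{<i}/f)\big).$$
Let $\beta_1,\dots,\beta_v$ be the eigenvalues of $V_{<i}'V_{<i}/f$, taken independent of $\tau$. By the chain rule and convexity, $2\,\mathrm{KL}(V\|U)$ is at most the sum over $i$ of the expectation of
$$v(\tau^2-1-\log\tau^2)+\sum_j\Big\{\log(1+\beta_j)-\frac{\beta_j}{1+\beta_j}\Big\}+|1-\tau^2|\sum_j\beta_j+(\tau-1)^2|\mu_i|^2 .$$
The two middle terms together are at most $\sum_j\beta_j^2+v(1-\tau^2)^2/2$. Both $\mathrm E(\tau^2-1-\log\tau^2)$ and $\mathrm E(\tau^2-1)^2$ are $O(1/f+m^2/f^2)$, and $(\tau-1)^2\le(\tau^2-1)^2$. Moreover,
$$f^2\,\mathrm E\sum_j\beta_j^2\le\mathrm E\operatorname{tr}(V'V)^2\le8\{|\mu|^4+mv(m+v+1)\}.$$
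Consequently,
$$\mathrm{KL}(V\|U)\le C_D\Big[(mu+n)\Big(\frac1{nu}+\frac{m^2}{n^2u^2}\Big)+\frac{m\{n^2+mu(m+u)\}}{n^2u^2}\Big]\longrightarrow0 .$$
Pinsker's inequality finishes the proof. ∎

**Remark 1** Take $\mathcal A=G$ to be any compact orthogonal group, so that the covariance is known. Replacing $x$ by $\alpha(x-\bar X)$ in (4.5) shows that $\mathcal E_n^*(\theta)\le e_n(\theta)+|\theta|/n$. Corollary 1 and Lemma 4 then give a complete criterion: efficient classifiers exist if and only if $H_n(\varepsilon)=o(n)$ for every $\varepsilon>0$.

## 5 Entropy of the BCS model

Write
$$R=\min(m,n/m),\qquad K_0=\min(u,n/\log u),$$
so that $n\kappa_n=RK_0$ and $R\le\sqrt n$. We show that a matrix in $\mathcal B_n$ is close to one of rank $O(R)$ with $O(K_0+1)$ distinct columns. This accounts for the form of $\kappa_n$.

**Lemma 6** *Let $\theta\in\mathcal B_n$ and $0<\varepsilon<1$.*

*(a) $\theta$ is within $\varepsilon$ of a matrix of rank at most $3R/\varepsilon^2$.*

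*(b) $\theta$ is within $8\varepsilon$ of a matrix with at most $1+C_\varepsilon n/\log u$ distinct columns.*

*Proof:* (a) The group $G$ contains all left multiplications by $O(m)$. We may therefore write the singular value decomposition as $\theta=\sum_is_ie_iv_i'$, with $e_i$ the standard basis vectors. The vectors $Zv_i$ are independent standard normal. Complete them to the columns of an $m\times m$ standard normal matrix, with polar decomposition $OS$. Then $\langle O\theta,Z\rangle=\sum_is_iS_{ii}$.

We have $\mathrm E\operatorname{tr}S^2=m^2$ and $\mathrm E\operatorname{tr}S^4\le3m^3$. Hölder's inequality gives $\mathrm ES_{ii}=\mathrm E\operatorname{tr}S/m\ge\sqrt{m/3}$. Hence $\sum_is_i\le\sqrt{3n/m}$. At most $3n/(m\varepsilon^2)$ singular values exceed $\varepsilon^2\sqrt{m/(3n)}$, and the squares of the others sum to at most $\varepsilon^2$. The rank is also at most $m$.

(b) Let $\theta_1,\dots,\theta_u$ be the columns. By F2, the column permutations of $\theta$ are covered by $e^{Cn/\varepsilon^2}$ sets of diameter at most $\varepsilon$. Translating the most populous of these sets, we find that a proportion at least $e^{-Cn/\varepsilon^2}$ of all permutations satisfy
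$$\sum_i|\theta_i-\theta_{\sigma(i)}|^2\le\varepsilon^2 .$$
Let $\sigma$ be uniform on these permutations, and let $Q_i$ be the law of $\sigma(i)$. Apply the Donsker–Varadhan inequality and F3 with $f_i=\sqrt{uQ_i}$, as in Carlen and Cordero-Erausquin (2009). This gives
$$\sum_i\mathrm{KL}(Q_i\|\text{uniform})\le2Cn/\varepsilon^2 .$$

Put $r_i^2=\mathrm E|\theta_i-\theta_{\sigma(i)}|^2$ and $U_i=\{j:|\theta_j-\theta_i|\le2r_i\}$. Then $\sum_ir_i^2\le\varepsilon^2$ and $Q_i(U_i)\ge3/4$. Let $\mathcal I=\{i:|U_i|\le u/2\}$. For $i\in\mathcal I$, data processing gives $\mathrm{KL}(Q_i\|\text{uniform})\ge c\log(u/|U_i|)$ with an absolute constant $c>0$. Thus, for some $b=C_\varepsilon n\ge3$,
$$\sum_{i\in\mathcal I}\log(u/|U_i|)\le b,\qquad|\mathcal I|\le2b. \tag{5.7}$$

Suppose first that $u<16b^2$. Scan the indices in increasing order of $r_i$, and select $i$ if $U_i$ is disjoint from the sets already selected. Every $\theta_i$ is then within $4r_i$ of a selected column. By disjointness, at most one selected index lies outside $\mathcal I$. If $k$ lie inside, their sets have total size at most $u$, so (5.7) and Jensen's inequality give $k\log k\le b$. Hence $k\le Cb/\log b\le C'b/\log u$. Replacing every column by its nearest selected column costs at most $4\varepsilon$.

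Suppose next that $u\ge16b^2$. Let $i_0$ minimize $r_i$ outside $\mathcal I$. There are three kinds of index.

- If $i\notin\mathcal I$, then $U_i$ meets $U_{i_0}$, so $|\theta_i-\theta_{i_0}|\le4r_i$.
- If $i\in\mathcal I$ and $|U_i|\ge\sqrt u$, then $U_i$ contains at least $\sqrt u/2\ge|\mathcal I|$ indices outside $\mathcal I$. One of them has $r_j^2\le\varepsilon^2/|\mathcal I|$, so $|\theta_i-\theta_{i_0}|\le2r_i+4\varepsilon/\sqrt{|\mathcal I|}$.
- The remaining indices number at most $2b/\log u$, by (5.7).

Replace the columns of the first two kinds by $\theta_{i_0}$ and keep the others. The cost is at most $8\varepsilon$. ∎

**Lemma 7** *(a) For every $\varepsilon>0$, $H_n(\varepsilon)\le C_\varepsilon(n\kappa_n+\sqrt n)$.*

*(b) For $c_0\in(0,1]$ there are $\varepsilon,c>0$ such that, if $\kappa_n\ge c_0$ and $n$ is large, $\mathcal B_n$ contains an $\varepsilon$-separated set $S_n$ with $\log|S_n|\ge cn\kappa_n$ whose elements satisfy $\theta P_0=0$.*

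*Proof:* (a) Let $\varepsilon<1$ and $\theta\in\mathcal B_n$. In Lemma 6(b), replace each class of equal columns by the average of the corresponding columns of $\theta$. This is an orthogonal projection of $\theta$, so the error does not increase and the norm is at most one. Next project the columns on the leading left singular vectors retained in Lemma 6(a). The result is within $9\varepsilon$ of $\theta$. Up to $G$, it is supported on the first $r\le3R/\varepsilon^2$ rows and is constant on at most
$$K=\min(u,\lfloor1+C_\varepsilon n/\log u\rfloor)$$
consecutive blocks of columns.

If $K=1$ there is only one block pattern. Otherwise $K\log u\le2C_\varepsilon n$. In that case, round each block size down to the set $\{\lceil(1+\varepsilon^2)^j\rceil:j\ge0\}$ and set the surplus columns to zero. This costs at most $\varepsilon$. There are $l\le C_\varepsilon'\log u$ permitted sizes, so up to column permutation the number of patterns is at most
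$$\binom{K+l}{l}\le e^{2\sqrt{Kl}}\le e^{C''_\varepsilon\sqrt n}.$$
Each pattern determines a subspace of dimension at most $rK$, whose unit ball has an $\varepsilon$-net of size $(3/\varepsilon)^{rK}$. We have covered $\mathcal B_n$ at $\rho$-radius $11\varepsilon$, so
$$H_n(22\varepsilon)\le rK\log(3/\varepsilon)+C_\varepsilon''\sqrt n .$$
Since $rK$ is at most a constant times $R(K_0+1)\le n\kappa_n+\sqrt n$, part (a) follows.

(b) The hypothesis implies
$$u\ge K_0\ge c_0\sqrt n\ge c_0R,\qquad n/m\ge R\ge c_0\log u,\qquad u\ge c_0m. \tag{5.8}$$
Put $K=\lfloor K_0\rfloor$ and $r=\lfloor c_0R/4\rfloor$. For large $n$ we have $r\le(K-1)/2$ and $r\ge c_0R/8\ge c_0^2(\log u)/8$.

Let $\mathcal V$ be the space of matrices with zero row sums that are supported on the upper left $r\times K$ block. Its dimension is $d_0=r(K-1)$. For $\theta$ in its unit ball, $G\theta=\{B\theta\Omega\}$ is a union of at most $u^K$ orbits of $O(m)$. Each of these lies in the unit ball of a subspace of dimension $mr$. By F1,
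$$w(\theta)\le\sqrt{mr}+\sqrt{2K\log u}\le3\sqrt n .$$
So the ball $\mathcal V_0$ of radius $1/3$ in $\mathcal V$ lies in $\mathcal B_n$.

Let $S_n$ be a maximal $\varepsilon$-separated subset of $\mathcal V_0$. Every point of $\mathcal V_0$ is within $\varepsilon$ of the projection on $\mathcal V$ of some $B\theta\Omega$ with $\theta\in S_n$. This projection depends on $\Omega$ in at most $(K+1)^K$ ways. It depends on $B$ only through the upper left $r\times r$ block, and is $1$-Lipschitz in that block for the operator norm. The block is a contraction, and the contractions have an $\varepsilon$-net of size $(3/\varepsilon)^{r^2}$.

Thus $\mathcal V_0$ is covered by $|S_n|(K+1)^K(3/\varepsilon)^{r^2}$ balls of radius $2\varepsilon$. Comparing volumes,
$$\log|S_n|\ge d_0\log\frac1{6\varepsilon}-r^2\log\frac3\varepsilon-K\log(K+1).$$
Here $r^2\le d_0/2$ and $K\log(K+1)\le C_{c_0}d_0$. For small $\varepsilon$ the right side is at least $d_0\ge cRK_0$. ∎

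## 6 Evaluation of the threshold

**Theorem 2** *Consider the BCS model (2.1), with arbitrary sequences $m=m_n\ge1$ and $u=u_n\ge2$.*

*(a) Efficient classifiers, in the sense of Definition 1, exist if and only if*
$$\kappa_n=\min\Big(m,\frac nm\Big)\min\Big(\frac un,\frac1{\log u}\Big)\longrightarrow0 .$$
*When they exist, they can be chosen invariant.*

*(b) Suppose $\kappa_n\to\infty$. Competitive classifiers with $N_n$ subjects exist if $N_n/(n\kappa_n)\to\infty$, and do not exist if $N_n/(n\kappa_n)\to0$.*

*The negative statements hold even for classifiers that are given $\Gamma$ and $\nu^{(1)}+\nu^{(2)}$.*

*Proof:* The positive statements follow from Lemma 7(a) and Corollary 1.

For the negative statements we may replace $N_n$ by $\max(N_n,n)$. Pass to a subsequence on which $\kappa_n\ge c_0>0$, and take $S_n$ from Lemma 7(b). Lemma 4 applies, through (i) in case (a) and through (ii) in case (b). Hence every classifier satisfies $\mathcal E(\mathcal C_n,\theta)\ge e_n(\theta)+c'$ at some $\theta$ with $|\theta|\le D$ and $\theta P_0=0$.

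By (5.8), $u\to\infty$, $m/n\to0$ and $m=O(u)$. Lemma 5 therefore gives $e_n(\theta)\ge\mathcal E_n^*(\theta)-o(1)$, and the classifiers are not competitive. All the parameters used have $\Gamma=I$ and $\nu^{(1)}+\nu^{(2)}=0$. ∎

**Remark 2** If $m$ is bounded or $m\asymp n$, then $\kappa_n=O(1/\log n)$ uniformly in $u$. If $m\asymp n^\alpha$ and $u\asymp n^\beta$, with $0<\alpha<1$ and $\beta>0$, efficient classifiers exist exactly when $\beta<\max(\alpha,1-\alpha)$.

### 6.1 Relation to existing results

The total sample size is $2n$, so the framework of Roy and Pavlenko (2016) reads
$$u/(2n)\to c_1\in(0,\infty),\qquad m/(2n)\to c_2\in(0,1),\qquad|\theta|=O(1). \tag{6.9}$$
Here $\kappa_n\asymp1/\log n$, and Theorem 2 supplies an efficient classifier. The next result shows what it gains over the plug-in rule, which classifies by the sign of $\langle\widehat\Gamma^{-1}\hat\theta,x-\bar X\rangle$.

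**Proposition 1** *Assume (6.9), and let $\mathcal C_n$ be any efficient sequence.*

*(a) The EPMC of the plug-in BCS classifier tends to $1/2$.*

*(b) If $\theta$ has rank one, $\theta P_0=0$ and $|\theta|=s$ with $s^4>c_1c_2$, then*
$$\limsup\mathcal E(\mathcal C_n,\omega)\le\Phi\Big(-\frac{s^4-c_1c_2}{s\sqrt{(s^2+c_1)(s^2+c_2)}}\Big).$$

*(c) If $\theta$ has a single nonzero column and $|\theta|=s>0$, then*
$$\limsup\mathcal E(\mathcal C_n,\omega)\le\Phi\big(-s^2/\sqrt{s^2+c_2}\big).$$

*Proof:* For (b) and (c) it suffices to exhibit an invariant rule with the stated limit. All rules considered are invariant, so we take $\omega=(\theta,-\theta,I)$.

(a) The estimator $\widehat\Gamma$ is independent of $\hat\theta$. With probability tending to one, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. For $v=\widehat\Gamma^{-1}\hat\theta$ we therefore have $\langle v,\theta\rangle=O_P(1)$, while $|v|^2$ is of order $mu/n\to\infty$. Also $\langle v,\bar X\rangle/|v|\sim N(0,1/(2n))$. Both conditional error probabilities tend to $1/2$.

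(b) Project $\widehat\Delta_1^{-1/2}(x-\bar X)\Xi$ on the leading singular pair of $\widehat\Delta_1^{-1/2}\hat\theta\,\Xi$, and classify by the sign. Since $\widehat\Delta_1-I\to0$ in operator norm, the estimation of $\Delta_1$ does not affect a separated singular pair.

By Benaych-Georges and Nadakuditi (2012), when $s^4>c_1c_2$ the leading singular value separates from the norm of the noise. The squared cosines between the estimated and true singular vectors tend to
$$\frac{s^4-c_1c_2}{s^2(s^2+c_2)}\qquad\text{and}\qquad\frac{s^4-c_1c_2}{s^2(s^2+c_1)} .$$
The separation forces the product of the cosines to be positive. The limiting error is $\Phi$ evaluated at $-s$ times this product.

(c) The squared lengths of the columns of $\widehat\Delta_1^{-1/2}\hat\theta P_1$ are uniformly $c_2+o_P(1)$, except at the affected site, where the limit is $c_2+s^2$. Select the longest column. Classify by the sign of its inner product with the same column of $\widehat\Delta_1^{-1/2}(x-\bar X)P_1$. This score has limiting conditional mean $\pm s^2$ and variance $s^2+c_2$. ∎

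For example, let the squared Mahalanobis distance be $4$ and $c_1=c_2=1/4$. The limits in (a), (b) and (c) are $0.500$, $0.227$ and $0.186$, against $0.159$ with all parameters known. One sequence of classifiers meets both bounds without being told which configuration holds.

**Remark 3** Roy and Pavlenko name separable covariance as a direction for further work. That model is also transitive, with $G$ given by $O(m)\times O(u)$. Lemma 6(a) remains valid, and the orbit of a matrix of rank $r$ is determined by $r$ singular values. Hence $H_n(\varepsilon)=O(\sqrt n)$. By Corollary 1, classifiers that are efficient relative to the invariant rules of the separable model exist for all $m$ and $u$.

## 7 Conclusions and scope for the future

For two normal populations with common BCS covariance, equal sample sizes and bounded Mahalanobis distance, we have shown the following.

- One classifier asymptotically matches every invariant classifier at every parameter value, using a vanishing fraction of additional subjects, exactly when $\kappa_n\to0$.
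- When $\kappa_n\to\infty$, the required sample size has order $n\kappa_n$, in the sense of Theorem 2(b).
- In the proportional framework (6.9) such a classifier exists, although the plug-in linear rule degenerates.

Several questions remain. Our classifier selects from a very large family of likelihood ratio rules, and we do not know when a polynomial-time rule can be efficient. We have not determined whether the additional $o(n)$ subjects are necessary, nor found a closed form for $\mathcal E_n^*$ in general. Unbounded separation and non-normal populations are also not covered.

## References

[1] Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, Springer, 85–91.

[2] Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 120–135.

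[3] Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19, 373–405.

[4] Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 1–17.

[5] Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 215–220.

[6] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 7423–7426.

[7] Fujikoshi, Y. and Seo, T. (1998). Asymptotic approximations for EPMC's of the linear and the quadratic discriminant functions when the sample sizes and the dimensions are large. *Random Oper. Stochastic Equations* 6, 269–280.

[8] Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63, 2137–2152.

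[9] Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.* 42, 573–606.

[10] Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* 10, 1687–1704.

[11] Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* 57, 266–275.

[12] Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 37–51.

[13] Kubokawa, T., Hyodo, M. and Srivastava, M. S. (2013). Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension. *J. Multivariate Anal.* 115, 496–515.

[14] Leiva, R. (2007). Linear discrimination with equicorrelated training vectors. *J. Multivariate Anal.* 98, 384–409.

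[15] Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] Marcus, M. B. and Pisier, G. (1981). *Random Fourier Series with Applications to Harmonic Analysis.* Princeton University Press.

[17] Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. *Ann. Math. Statist.* 34, 1286–1301.

[18] Pourkamali, F. and Macris, N. (2024). Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.

[19] Rao, C. R. (1953). Discriminant functions for genetic differentiation and selection. *Sankhyā* 12, 229–246.

[20] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*, 131–149.

[21] Roy, A. and Pavlenko, T. (2016). Performance accuracy of linear classifiers for two-level multivariate observations in high-dimensional framework. University of Texas at San Antonio, Working Paper 0001MGST-253-2016.

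[22] Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 738–762.

[23] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

[24] Weinstein, A. (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

[25] Wu, B., Weinstein, E. N. and Blei, D. M. (2025). Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.

[26] Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* 84, 853–878.
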